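\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}

\title{A Satisfiability Barrier to Score-Uniform Mixing\\ in Expander Sinkhorn Layers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sparse Sinkhorn layer passes gradients through a Markov kernel that depends on its mask and its learned scores. Forde showed that expander masks mix these gradients quickly when all scores are equal. We bound how much of this guarantee can hold for all scores. Consider biregular $m\times n$ masks with uniform marginals, column degree $d$, row degree $q\ge d$ and any fixed spectral gap, with $d$ large in terms of the gap. If $q\le 2^d/d^9$ and $m,n$ are even, we prove that any $e^{cq}$ such masks share a trap, where $c>0$ depends only on the gap: in the limit of large rank-one scores, one balanced sign vector passes unchanged through every schedule drawn from them. For arbitrary $q\ge d$ and arbitrary parity, halving every zero-sum gradient for all scores takes at least $\min\{e^{cq},2^d/80,m/20\}$ layers. The base $2$ is optimal in both statements. For $q\ge10d\,2^d$ and large $n$, random expanders halve every zero-sum gradient in $\ell^2$, for all scores, within $10d^9 2^d$ layers. Up to powers of $d$, the transition therefore lies at the satisfiability threshold of $d$-CNF formulas. The expansion hypothesis is essential, since two disconnected masks with $q=d+1$ can do the same in $O(d^4)$ layers.
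\end{abstract}

\section{Introduction}

Sinkhorn attention rescales a matrix of exponentiated scores until its rows and columns meet prescribed budgets \cite{sander}. On a sparse mask, the derivative of one scaling cycle is a Markov kernel on the columns, and its transpose carries gradients backward. Forde \cite{forde} studies these kernels in two regimes. At equal scores, an expander mask reduces the Euclidean norm of every zero-sum gradient by a constant factor per layer. At arbitrary scores, a schedule of layers contracts uniformly exactly when every tuple of faces of its transportation polytopes passes an overlap test.

It is natural to try to combine the two results. Scores can disconnect a single expander layer, but a schedule can use a different expander at every depth, and a cut that suits one mask need not suit the next. One might then expect a few expanders of large degree to pass the overlap test together.

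We show that they do not, unless rows are exponentially wider than columns. Give each column a sign, and ask each layer to sign its rows so that no mass moves between opposite signs. Every column then needs an adjacent row of its own sign. This is a $d$-CNF formula in which rows are variables, columns are clauses, and each variable occurs $q$ times. The local lemma satisfies it when $q$ is somewhat below $2^d$. A satisfying assignment is not enough, because all the marginals must also be met exactly. Our main work shows that any fixed spectral gap allows this, with one column signing for exponentially many masks at once.

\paragraph{Contributions.}
Throughout, masks are biregular, marginals are uniform, and $d$ is large.
\begin{enumerate}[leftmargin=1.5em]
\item \textbf{A common trap (Section~\ref{sec:trap}).} For $d\le q\le2^d/d^9$ and even dimensions, every schedule built from at most $e^{cq}$ expanders fails the face test of \cite{forde}, whatever its length.
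\item \textbf{An exponential depth bound (Section~\ref{sec:trap}).} For all $q\ge d$, expander schedules need depth at least $\min\{e^{cq},2^d/80,m/20\}$ to halve gradients for all scores.
\item \textbf{Sharpness (Section~\ref{sec:mix}).} For $q\ge10d\,2^d$ and large $n$, depth $10d^92^d$ suffices in $\ell^2$. Without the expansion requirement, polynomial depth is possible at $q=d+1$.
\end{enumerate}

\paragraph{Scope.}
We use the model of \cite{forde}: fixed masks, kernels evaluated at balanced fixed points, and a separate score matrix for each layer. The results concern worst-case scores, and we make no claim that training finds them.

\paragraph{Relation to prior work.}
The kernel goes back to the local analysis of Sinkhorn scaling \cite{knight}. The score-uniform question comes from \cite{forde}, whose positive examples rely on heavy hubs or on partition masks where scores have no effect. Recent work treats spectral conditions for scaling a given matrix \cite{he} and rank decay at small logits \cite{lapenna}. We know of no earlier lower bound on score-uniform mixing that holds for all expander schedules.

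The scale $2^d$ is classical in hypergraph coloring \cite{el} and random satisfiability \cite{ap}. The closest combinatorial results split the edges of one expander into expanders \cite{fm}, or decompose one graph of small normalized second eigenvalue into regular bipartite pieces \cite{ferber}. We split vertices, allow any fixed gap and very unequal degrees, and use one split of the columns for many graphs. Several ideas are borrowed. Local-lemma events indexed by connected sets appear in \cite{fm,bl}, and the greedy cover in Lemma~\ref{lem:restrict} is in the style of Sapozhenko's containers \cite{sap}. We sparsify with the Kyng--Luh--Song form \cite{kls} of the Kadison--Singer theorem \cite{mss}. Our upper bound adapts the test function behind the improved Cheeger inequality \cite{kllot}.

\section{How Scores Trap a Gradient}
\label{sec:setup}

A \emph{$(d,q)$-mask} is a bipartite graph $\Omega\subseteq[m]\times[n]$ in which each column has $d$ neighbors and each row has $q\ge d$ neighbors. Let $\Pi(\Omega)$ be the set of nonnegative plans on $\Omega$ with row sums $1/m$ and column sums $1/n$. Finite scores $s$ select the Sinkhorn plan, which maximizes $\langle s,P\rangle+H(P)$ over $\Pi(\Omega)$, where $H$ is entropy. By \cite{forde}, the derivative kernel of a plan $P$ is the doubly stochastic matrix
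\[
M(P)=mn\,P^\top P .
\]
The mask is a \emph{$\rho$-expander} if, at equal scores, all eigenvalues of $M$ on $\one^\perp$ are at most $\rho$. Table~\ref{tab:notation} collects the remaining notation.

\begin{table}[ht]
\centering\small
\caption{\textbf{Notation.}}\label{tab:notation}
\begin{tabular}{@{}ll@{}}
\toprule
Symbol & Meaning\\
\midrule
$k=q/d=n/m$ & Row budget, in units of the column budget\\
$N(X)$ & Set of neighbors of the vertex set $X$\\
$\xi,\ S^\pm$ & Column signs in $\{\pm1\}^n$ and their two classes\\
$\chi,\ U^\pm$ & Row signs in $\{\pm1\}^m$ and their two classes; $\chi(X)=\sum_{i\in X}\chi_i$\\
$\tau(A)$ & Dobrushin coefficient $\frac12\max_{j,j'}\|A_{j\cdot}-A_{j'\cdot}\|_1$\\
$\sigma(A)$ & Euclidean operator norm of $A$ on $\one^\perp$\\
\bottomrule
\end{tabular}
\end{table}

For a schedule $\Omega_1,\dots,\Omega_K$, let $\tau^*$ and $\sigma^*$ be the suprema of $\tau(M_K\cdots M_1)$ and $\sigma(M_K\cdots M_1)$ over all finite scores. They are the worst contraction factors of a zero-sum gradient in total variation and in $\ell^2$. For comparison, $\rho$-expanders at equal scores give $\sigma\le\rho^K$.

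Call a signing \emph{balanced} if its class sizes differ by at most one. The \emph{leakage} of a plan is $\sum_{\chi_i\ne\xi_j}P_{ij}$.

\begin{lemma}[Small leakage prevents contraction]
\label{lem:leak}
Let $n\ge5$ and let $\xi$ be balanced. Suppose each layer $t$ has a row signing $\chi^t$ and a feasible plan of leakage at most $\ell$. Then the scores $s^t_{ij}=L\chi^t_i\xi_j$, with $L>0$, give
\[
\min\{\tau,\sigma\}(M_K\cdots M_1)\ \ge\ 1-5K\Bigl(\ell+\frac{\log d}{2L}\Bigr).
\]
In particular, $\min\{\tau^*,\sigma^*\}\ge1-5K\ell$.
\end{lemma}

These scores come from one-dimensional queries and keys, with the same keys in every layer. The proof is in Appendix~\ref{app:setup}.

\section{From Expansion to a Common Trap}
\label{sec:trap}

\subsection{The Lower Bound}

\begin{theorem}[Expanders share a trap]
\label{thm:trap}
For every $\rho\in[0,1)$ there are $c>0$ and $d_0$ with the following property. Let $d_0\le d\le q$, and let $\cF$ be a family of at most $e^{cq}$ $(d,q)$-masks on $[m]\times[n]$, each a $\rho$-expander. Put
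\[
\ell_0=4\cdot2^{-d}\,\one\{q>2^d/d^9\}+m^{-1}\,\one\{m\text{ or }n\text{ is odd}\}.
\]
There is a balanced column signing $\xi$ for which every mask in $\cF$ has a row signing and a feasible plan of leakage at most $\ell_0$. Hence every $K$-layer schedule drawn from $\cF$ has $\min\{\tau^*,\sigma^*\}\ge1-5K\ell_0$.
\end{theorem}

The next two statements are immediate consequences.

\begin{corollary}[Exact failure of the face test]
\label{cor:exact}
In Theorem~\ref{thm:trap}, suppose $q\le2^d/d^9$ and $m,n$ are even. Then each $\Pi(\Omega)$, $\Omega\in\cF$, has a nonempty face on which $M(P)\xi=\xi$. Every schedule drawn from $\cF$ has $\tau^*=\sigma^*=1$.
\end{corollary}

\begin{corollary}[Depth]
\label{cor:depth}
Let $d_0\le d\le q$. A $K$-layer schedule of $\rho$-expander $(d,q)$-masks with $\min\{\tau^*,\sigma^*\}\le1/2$ has
\[
K\ge\min\{e^{cq},\,2^d/80,\,m/20\}.
\]
If $q\le2^d/d^9$, then $K\ge\min\{e^{cq},\,m/10\}$.
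\end{corollary}

Square masks are trapped trivially, since they contain perfect matchings. The content lies in the case $q>d$, where every row must average several columns. There, for large $n$, an exact trap requires some bound on $|\cF|$. Indeed, given a balanced $\xi$, one can relabel the columns of a mask so that some positive column shares rows only with negative columns, and this forces leakage.

\subsection{Splitting Many Expanders at Once}

Call a column $j$ \emph{blocked} if no adjacent row has sign $\xi_j$. Given a tolerance $\eta<1$, call it \emph{skewed} if $|\chi(N(j))|>\eta d$. Blocked columns are skewed.

\begin{proposition}[Simultaneous splitting]
\label{prop:split}
For every $\rho\in[0,1)$ there are $\delta\in(0,1)$ and $d_0$ such that the following holds with $\eta=\delta/20$ and $c=\eta^2/8$. For $\cF$ as in Theorem~\ref{thm:trap}, there is a balanced $\xi$, and for each mask a balanced $\chi$, such that:
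\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2em]
\item every row has $(1\pm\eta)q/2$ neighbors in each of $S^+$ and $S^-$;
\item for either sign, every $W\subseteq U^\pm$ with $|W|\le0.3m$ satisfies
\[
\sum_{j\in S^\pm}|N(j)\cap W|^2\le(1-\delta)\,\frac{qd}{4}\,|W|;
\]
\item every row is adjacent to at most $4q/d^2$ skewed columns;
\item at most $2^{1-d}n$ columns are blocked, and none is blocked if $q\le2^d/d^9$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof sketch]
Expansion survives a signing that is nearly balanced on every union of neighborhoods. The local lemma finds such a signing of the columns for all masks at once. For the rows, the analogous events fail with probability only $e^{-\Theta(\eta^2d)}$, which is too large when $q$ is close to $2^d$. We therefore impose them only on a spectral sparsifier with at most $2d^4$ columns per row. Property (c) depends on too many signs to be a single event, so we split it into martingale increments, ordered by the influence of each sign. The clause events in (d) are then the only ones that limit $q$.
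\end{proof}

Properties (a)--(c) give Hall's condition within each sign class, and (d) controls the leakage. Full proofs are in Appendix~\ref{app:trap}.

\section{Schedules That Mix for All Scores}
\label{sec:mix}

\subsection{Random Masks above the Threshold}

\begin{theorem}[The base $2$ is optimal]
\label{thm:random}
Fix $d$ larger than an absolute constant, fix $q\ge10d\,2^d$, and put $K_0=10\cdot2^d$. Draw $K_0$ independent uniformly random $(d,q)$-masks on $n$ columns. With probability tending to one as $n\to\infty$ through admissible sizes, each mask is a $(2/d)$-expander and the schedule satisfies
\[
\sigma^*\le1-d^{-9}.
\]
Repeating the schedule $r$ times, with arbitrary new scores, gives $\sigma^*\le e^{-r/d^9}$ and $\tau^*\le\sqrt{n/2}\,e^{-r/d^9}$.
\end{theorem}

Fix $\rho\in(0,1)$ and a large $d$, and let $n$ be large. By Corollary~\ref{cor:depth} and Theorem~\ref{thm:random}, the least depth at which a schedule of $\rho$-expanders reaches $\sigma^*\le1/2$ is
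\[
\begin{cases}
\text{at least }e^{cq}, & d\le q\le2^d/d^9,\\[2pt]
\text{between }2^d/80\text{ and }10d^92^d, & q\ge10d\,2^d.
\end{cases}
\]
Across a window of polynomial ratio in $q$, the depth thus falls from doubly exponential to singly exponential in $d$.

\subsection{Disconnected Masks}

The next example shows that degree and parity alone do not force a trap. It rests on the classical nondegeneracy of transportation polytopes with coprime sides \cite{kw}, and we do not optimize its exponent.

\begin{proposition}[Expansion cannot be dropped]
\label{prop:blocks}
Let $d\le q$ be coprime with $q\ge16$. For every large $N$ there are two disconnected $(d,q)$-masks on $[dN]\times[qN]$ whose two-layer schedule has $(\sigma^*)^2\le1-(6dq)^{-2}$. Alternating them for $144d^2q^2$ layers gives $\sigma^*\le1/2$.
\end{proposition}

Take $q=d+1$, with $d$ large and $N$ even. These two masks halve every zero-sum gradient in $O(d^4)$ layers. Any two $\rho$-expanders with the same degrees and dimensions have $\sigma^*=1$ at every depth. Proofs for this section are in Appendix~\ref{app:mix}.

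\section{Limitations and Conclusion}

\paragraph{Limitations.}
The constants $d_0$ and $1/c$ are very large, so the theorems do not settle the small degrees tested in \cite{forde}. The transition in $q$ and the depth above it are determined only up to powers of $d$. Below the transition we prove no upper bound matching $e^{cq}$. Nonuniform marginals, including heavy hubs, are not covered.

\paragraph{Conclusion.}
For biregular masks of large degree, the equal-score expander bound has no score-uniform counterpart at depth polynomial in the degree once the masks are large. The obstruction is a satisfying assignment that expansion turns into a feasible transport plan. Random masks remove it once rows are exponentially wide, and they then achieve the optimal exponential order of depth.

\appendix

\section{Proof for Section~\ref{sec:setup}}
\label{app:setup}

\begin{proof}[Proof of Lemma~\ref{lem:leak}]
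A plan of leakage $\lambda$ has $\langle s^t,P\rangle=L(1-2\lambda)$, and every feasible plan has entropy in $[\log n,\log(nd)]$. So the Sinkhorn plan has leakage at most $\ell'=\ell+(\log d)/(2L)$.

Start the chain $A=M_K\cdots M_1$ at a uniform column. It makes $2K$ moves between columns and rows, and the joint law of each move is one of the plans. The final sign therefore differs from the initial sign with probability at most $2K\ell'$.

Put $\mu=|S^+|/n\in[0.4,0.6]$. By averaging, there are starting columns in $S^+$ and $S^-$ whose probabilities of ending in the other class sum to at most $5K\ell'$. Hence $\tau(A)\ge1-5K\ell'$. For $f=\one_{S^+}-\mu\one$ we have $\langle f,f\rangle=n\mu(1-\mu)$ and $\langle f,Af\rangle\ge n\mu(1-\mu)-nK\ell'$. Hence $\sigma(A)\ge1-5K\ell'$.
\end{proof}

\section{Proofs for Section~\ref{sec:trap}}
\label{app:trap}

\subsection{Expansion under Restriction}

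Consider a bipartite graph with sides $I,J$ and nominal degrees $D_I,D_J$. Let $e(X,T)$ count the edges between $X\subseteq I$ and $T\subseteq J$. Call the graph \emph{$(\gamma,v)$-expanding} if
\[
e(X,T)\le(1-\gamma)z\qquad\text{whenever}\qquad\max\{D_I|X|,D_J|T|\}\le z\le v.
\]
This definition is symmetric in the two sides. Write $Q_J(X)=\sum_{j\in J}|N(j)\cap X|^2$. Since $e(X,T)^2\le|T|\,Q_J(X)$, the graph is $(\gamma,v)$-expanding provided that
\begin{equation}
\label{eq:cs}
Q_J(X)\le(1-2\gamma)D_ID_J|X|\qquad\text{whenever }D_I|X|\le v.
\end{equation}

\begin{lemma}[Restriction]
\label{lem:restrict}
Let $0<\gamma\le1$ and $\theta=\gamma/30$. Suppose the graph is $(\gamma,v)$-expanding, with degrees $(1\pm\theta^3)D_I$ on $I$ and $(1\pm\theta^3)D_J$ on $J$. Let $r\in\{1/2,1\}$, and let $U\subseteq I$ satisfy
\begin{equation}
\label{eq:bal}
\bigl|\,|N(T)\cap U|-r|N(T)|\,\bigr|\le\theta^3rD_J|T|\qquad\text{for all }T\subseteq J.
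\end{equation}
Then every $W\subseteq U$ with $D_I|W|\le0.9rv$ has $Q_J(W)\le(1-\theta^3)\,rD_ID_J|W|$.
\end{lemma}

\begin{proof}
Suppose $W$ violates the conclusion. Put $z=D_I|W|/r\le0.9v$ and $w_j=|N(j)\cap W|/(rD_J)$. By \eqref{eq:bal}, each $j$ has at most $(1+2\theta^3)rD_J$ neighbors in $U$. Thus
\[
w_j\le1+2\theta^3,\qquad\sum_jw_j\le(1+\theta^3)\frac z{D_J},\qquad\sum_jw_j^2>(1-\theta^3)\frac z{D_J}.
\]
Let $T=\{j:w_j\ge1-\theta^2\}$. The sum $\sum_jw_j(w_j-1+\theta^2)$ is at least $(\theta^2-2\theta^3)z/D_J$. Its terms are nonpositive outside $T$ and at most $(1+2\theta^3)(\theta^2+2\theta^3)$ on $T$. Together with the bound on $\sum_jw_j$, this gives
\[
(1-5\theta)z\le D_J|T|\le(1+3\theta)z.
\]

Build $T_0\subseteq T$ greedily, adding any vertex of $T$ that has at least $\theta D_J$ neighbors outside the current $N(T_0)$. At termination put $X=N(T_0)$. Then $\theta D_J|T_0|\le|X|$, and every $j\in T$ has fewer than $\theta D_J$ neighbors outside $X$. Therefore
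\[
e(X,T)\ge(1-2\theta)D_J|T|\ge(1-7\theta)z.
\]
Each $j\in T$ has at most $(\theta^2+2\theta^3)rD_J$ neighbors in $U\setminus W$. Applying \eqref{eq:bal} to $T_0$ gives
\[
r|X|\le|W|+(\theta^2+3\theta^3)rD_J|T_0|\le|W|+2\theta r|X|.
\]
Hence $D_I|X|\le(1+3\theta)z\le v$. Expansion now yields $e(X,T)\le(1-30\theta)(1+3\theta)z<(1-7\theta)z$, a contradiction.
\end{proof}

\subsection{Probabilistic Tools}

We use the following form of the local lemma. Take independent variables and finitely many bad events $B$, each determined by a nonempty set $V(B)$ of variables. For $0<\kappa\le1/2$, give $B$ the \emph{weight} $x_B=\Pr(B)e^{2\kappa|V(B)|}$. The \emph{load} of a variable is the total weight of the events that use it.

\begin{lemma}[Local lemma]
\label{lem:lll}
If every load is at most $\kappa$, then with positive probability no bad event occurs. Conditioned on this, any event $B'$ determined by a set $V(B')$ of variables has probability at most $\Pr(B')e^{2\kappa|V(B')|}$.
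\end{lemma}

\begin{proof}
Discard events of probability zero. Since $1-x\ge e^{-2x}$ on $[0,1/2]$, the product of $1-x_B$ over the bad events that use a variable of a set $V$ is at least $e^{-2\kappa|V|}$. This verifies the asymmetric local lemma and gives its standard conditional bound \cite[Theorems 1.1 and 2.1]{hss}.
\end{proof}

A \emph{paired signing} of a finite set is generated as follows. Pair the elements arbitrarily, and let one fair coin per pair decide which element is positive and which is negative. An unpaired element, if there is one, gets its own coin. The result is always balanced. The sum of the signs on a set $X$ is a sum of at most $|X|$ independent fair signs. The probability that all of $X$ has a prescribed sign is at most $2^{-|X|}$.

\begin{lemma}[Balanced unions]
\label{lem:unions}
Let $\kappa\le\eta^2/16$ and let $D$ be large in terms of $\eta$. Consider an indexed family of $D$-sets in which each element lies in at most $\Delta\le2D^4$ members. For a paired signing $\chi$, there are bad events of load at most $2e^{-\eta^2D/4}$ whose avoidance ensures $|\chi(\bigcup T)|\le\eta D|T|$ for every subfamily $T$.
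\end{lemma}

\begin{proof}
It suffices to treat subfamilies that are connected in the intersection graph, because different components have disjoint unions. For $|T|=t$, failure uses at most $Dt$ coins and has probability at most $2e^{-\eta^2Dt/2}$ by Hoeffding's inequality. The intersection graph has maximum degree at most $D\Delta$. By the standard count of connected subgraphs, a coin is used by at most $2\Delta(eD\Delta)^{t-1}\le(eD\Delta)^t$ such subfamilies. For large $D$ we have $2eD\Delta\le e^{\eta^2D/8}$, so the load is at most
\[
\sum_{t\ge1}2\,(eD\Delta)^te^{-3\eta^2Dt/8}\le2e^{-\eta^2D/4}.\qedhere
\]
\end{proof}

We also need two published results.
\begin{itemize}[leftmargin=1.5em]
\item \emph{Kyng--Luh--Song} \cite[Theorem 1.4]{kls}. For vectors $u_j$ and independent finitely supported scalars $Z_j$, some outcome satisfies
\[
\Bigl\|\sum_j(Z_j-\E Z_j)u_ju_j^\top\Bigr\|\le4\Bigl\|\sum_j\operatorname{Var}(Z_j)(u_ju_j^\top)^2\Bigr\|^{1/2}.
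\]
\item \emph{McDiarmid} \cite{mcd}. If changing the independent variable $v$ changes $F$ by at most $c_v$, then $\Pr(F-\E F>t)\le\exp(-2t^2/\sum_vc_v^2)$.
\end{itemize}

\subsection{Proof of Proposition~\ref{prop:split}}

Set
\[
\theta_1=\frac{1-\rho}{600},\qquad\theta_2=\frac{\theta_1^3}{60},\qquad\theta_3=\frac{\theta_2^3}{120},\qquad\delta=\frac{\theta_3^3}{2}.
\]
All estimates below hold once $d$ is large in terms of $\rho$.

\paragraph{Step 1: sign the columns.}
Take a paired signing $\xi$ of the columns and $\kappa=\eta^2/16$. For each mask, apply Lemma~\ref{lem:unions} to the row neighborhoods, with $D=q$ and $\Delta=d$. The total load is at most $2e^{cq-\eta^2q/4}\le\kappa$. Hence one $\xi$ satisfies $|\xi(N(T))|\le\eta q|T|$ for every mask and every row set $T$. Singletons give (a). From now on fix one mask, and let $S$ denote either of $S^\pm$.

For a row set $W$ with $|W|=\mu m$, the spectral hypothesis gives $Q_{[n]}(W)\le(\mu+\rho(1-\mu))dq|W|$. By \eqref{eq:cs}, the mask is $(30\theta_1,\,0.9qm)$-expanding.

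Apply Lemma~\ref{lem:restrict} with $I$ the columns, $U=S$ and $r=1/2$. By \eqref{eq:cs}, the graph between $S$ and all rows, with nominal degrees $d$ and $q/2$, is $(30\theta_2,\,0.405qm)$-expanding. Apply the lemma to this graph, now with $I=U$ the rows and $r=1$. It gives
\begin{equation}
\label{eq:S}
Q_S(W)\le(1-\theta_2^3)\frac{qd}{2}|W|\qquad\text{for every row set with }|W|\le0.729m.
\end{equation}

\paragraph{Step 2: sparsify.}
Put $h=\min\{q,d^4\}$, $p=h/q$ and $u_j=\one_{N(j)}$. There is $\cH\subseteq S$ with
\begin{equation}
\label{eq:sparse}
\Bigl\|\sum_{j\in\cH}u_ju_j^\top-p\sum_{j\in S}u_ju_j^\top\Bigr\|\le\frac{4h}{d}.
\end{equation}
If $p=1$, take $\cH=S$. Otherwise apply Kyng--Luh--Song with Bernoulli$(p)$ variables. Since $\|u_j\|^2=d$ and $\|\sum_ju_ju_j^\top\|\le dq$, the error is at most $4d\sqrt h=4h/d$.

The diagonal entries in \eqref{eq:sparse} show that every row has $(1\pm2\eta)h/2$ neighbors in $\cH$. Evaluating the quadratic form at $\one_W$ gives
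\begin{equation}
\label{eq:transfer}
|Q_{\cH}(W)-pQ_S(W)|\le4h|W|/d.
\end{equation}
By \eqref{eq:S} and \eqref{eq:cs}, the graph between the rows and $\cH$, with nominal degrees $h/2$ and $d$, is $(30\theta_3,\,0.729mh/2)$-expanding. Let $\cH^\pm$ be the sets obtained from $S^\pm$.

\paragraph{Step 3: bad events for the rows.}
Take a paired signing $\chi$ of the rows and $\kappa=d^{-8}$. We use three families of events.

\emph{Union events.} Apply Lemma~\ref{lem:unions} to the neighborhoods of the columns in $\cH^+\cup\cH^-$, with $D=d$ and $\Delta=2d^4$. The load is at most $2e^{-\eta^2d/4}\le\kappa/3$.

\emph{Clause events.} If $q\le2^d/d^9$, declare it bad that a given column is blocked. A coin affects at most $2q$ columns, so the load is at most $2q\,2^{-d}e^{2\kappa d}\le4d^{-9}\le\kappa/3$. For larger $q$ we omit this family.

\emph{Skew events.} Let $F_i$ be the fraction of the columns of row $i$ that are skewed, so that $\E F_i\le2e^{-\eta^2d/2}$. For a coin $v$, let $c_{iv}$ be the fraction of these columns that are adjacent to a row controlled by $v$. Flipping $v$ changes $F_i$ by at most $c_{iv}$. Counting incidences gives
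\[
\sum_vc_{iv}\le d,\qquad\sum_ic_{iv}\le2d.
\]
Put $V_{il}=\{v:c_{iv}>2^{-l}\}$ and $n_{il}=|V_{il}|$. Then $n_{il}\le d2^l$ and $\sum_{l\ge0}n_{il}2^{-l}\le2d$. Each coin lies in $V_{il}$ for at most $2d2^l$ rows $i$.

Let $F_{il}$ be the conditional expectation of $F_i$ given the coins in $V_{il}$. Choose $l_0$ with $d^7\le2^{l_0}<2d^7$, and $l_1\ge l_0$ with $2^{l_1}>q$. Then $F_{il_1}=F_i$. The bad events are
\[
F_{il_0}>d^{-2},\qquad\text{and}\qquad F_{il}-F_{i,l-1}>d^{-3}2^{-l}(n_{il}+d^7l)\quad(l_0<l\le l_1).
\]

By Markov's inequality, an event of the first kind has probability at most $2d^2e^{-\eta^2d/2}$. It uses at most $2d^8$ coins, and each coin is used by at most $4d^8$ such events. Their load is at most $8e^4d^{10}e^{-\eta^2d/2}$.

For the second kind, condition on the coins in $V_{i,l-1}$. Then $F_{il}$ has mean $F_{i,l-1}$ and depends on at most $n_{il}$ further coins, each of influence at most $2^{1-l}$. McDiarmid's inequality bounds the probability by $\exp(-(n_{il}+d^7l)/(2d^6))$. The event uses $n_{il}$ coins, so its weight is at most $e^{-dl/2}$. The load is at most $\sum_{l\ge1}2d2^le^{-dl/2}$. The two kinds together have load at most $\kappa/3$.

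\paragraph{Step 4: conclude.}
Lemma~\ref{lem:lll} applies. Conditioned on avoiding all bad events, each column is blocked with probability at most $2^{-d}e^{2\kappa d}\le2^{1-d}$. Some outcome therefore avoids all bad events and satisfies (d). For this outcome,
\[
F_i\le d^{-2}+2d^{-2}+d^4(l_0+2)2^{-l_0}\le4d^{-2},
\]
which is (c).

Finally, avoiding the union events gives \eqref{eq:bal} for the graph between the rows and $\cH^\pm$, with $U=U^\pm$ and $r=1/2$. Lemma~\ref{lem:restrict} yields $Q_{\cH^\pm}(W)\le(1-2\delta)hd|W|/4$ for all $W\subseteq U^\pm$ with $|W|\le0.45\cdot0.729m$. By \eqref{eq:transfer},
\[
Q_{S^\pm}(W)\le(1-2\delta+16/d^2)\,qd|W|/4,
\]
which gives (b). \qed

\subsection{Proof of Theorem~\ref{thm:trap}}

Fix a mask and the signings from Proposition~\ref{prop:split}, enlarging $d_0$ so that $15/d\le\eta$. Rescale so that each column has mass $1$ and each row has capacity $k$. Let $n_{\rm bl}$ be the number of blocked columns. By (c), at most $4n/d^2$ columns are skewed. Hence $n_{\rm bl}\le4n/d^2$, and each class $S^\pm$ contains at least $n/3$ columns that are not skewed.

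\paragraph{Divide the supply.}
Assign the mass of each unblocked column to its own sign, and that of each blocked column to the opposite sign. The total assigned to $+$ differs from $k|U^+|$ by at most $n_{\rm bl}+k'$, where $k'=0$ if $m,n$ are even and $k'=k$ otherwise. Correct this by reassigning a common fraction $\zeta$ of every non-skewed column of the overfull sign. Since $m\ge d$,
\[
\zeta\le3(4/d^2+1/m)\le\eta.
\]
At most $2n_{\rm bl}+k'$ units are now assigned to the wrong sign, and $(2n_{\rm bl}+k')/n\le\ell_0$ by (d). It remains to route the mass assigned to each sign into the rows of that sign.

We treat $+$; the other sign is symmetric. Let $\omega_j$ be the mass of column $j$ assigned to $+$. Then $\sum_j\omega_j=k|U^+|$, and every column with $\omega_j>0$ has a neighbor in $U^+$. For $W\subseteq U^+$ put
\[
T(W)=\{j:\omega_j>0,\ N(j)\cap U^+\subseteq W\}.
\]
By the supply--demand form of Hall's theorem, it suffices to show $\omega(T(W))\le k|W|$ for every $W$. Note that $|U^+|/2\le0.3m$.

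\paragraph{Case $|W|\le|U^+|/2$.}
Every column of $T(W)$ is adjacent to $W$. By (c), at most $4q|W|/d^2\le\eta k|W|$ of them are skewed. Each of the others has at least $(1-\eta)d/2$ neighbors in $W$, so there are at most $3k|W|$ of them. Among these, the columns of $S^-$ have $\omega_j\le\eta$, and by (b) at most $(1-\delta)(1-\eta)^{-2}k|W|$ lie in $S^+$. Therefore
\[
\omega(T(W))\le\bigl(4\eta+(1-\delta)(1-\eta)^{-2}\bigr)k|W|\le k|W|.
\]

\paragraph{Case $|W|>|U^+|/2$.}
Put $W'=U^+\setminus W$, which we may assume nonempty. By (a), (b) and Cauchy--Schwarz,
\[
|N(W')\cap S^+|\ge\frac{\bigl((1-\eta)q|W'|/2\bigr)^2}{(1-\delta)qd|W'|/4}=\frac{(1-\eta)^2}{1-\delta}\,k|W'|.
\]
These columns are unblocked, so each has $\omega_j\ge1-\eta$. They lie outside $T(W)$ and carry at least $k|W'|$ in total. Hence $\omega(T(W))\le k|U^+|-k|W'|=k|W|$.

Adding the two routings and dividing by $n$ gives a feasible plan of leakage at most $\ell_0$. Lemma~\ref{lem:leak} gives the bound for schedules. \qed

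\section{Proofs for Section~\ref{sec:mix}}
\label{app:mix}

In this appendix, norms of functions on rows or columns are taken in $L^2$ of the uniform probability measure. For a plan $P$, write $R=mP$ and $C=nP$. Then $M=C^\top R$, and both $R$ and $C^\top$ are conditional expectations.

\subsection{Proof of Theorem~\ref{thm:random}}

For fixed degrees, a uniformly random $(d,q)$-mask has second singular value at most $\sqrt{d-1}+\sqrt{q-1}+o(1)$ with probability tending to one \cite[Theorem 4]{bdh}. It is therefore a $(2/d)$-expander.

Put $\beta=1/(100d^2)$ and $\epsilon=\beta/2000$, and let $N_t$ denote neighborhoods in layer $t$.

\begin{lemma}[Two properties of random schedules]
\label{lem:random}
With probability tending to one:
\begin{enumerate}[label=\textup{(P\arabic*)},leftmargin=2.6em]
\item for all $t<K_0$, all integers $1\le z\le\beta m$, and all row sets $W,W'$ of size at most $z$, we have $|N_t(W)\cap N_{t+1}(W')|\le kz/2$;
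\item for all $p\in[10\epsilon,\frac12+2\epsilon]$ and all row sets $W_1,\dots,W_{K_0}$ of size at most $pm$, we have $|\bigcap_tN_t(W_t)|<pn/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may work with uniformly random matchings of half-edges. For fixed degrees these give a simple graph with probability bounded away from zero, and conditioned on simplicity the graph is uniform; see \cite[Section 4.1]{bdh}.

For (P1), take $|W|=|W'|=z$ and condition on layer $t$. Both neighborhoods have size at most $qz$, and the law of $N_{t+1}(W')$ is invariant under column permutations. With $r=\lceil kz/2\rceil$, the failure probability is at most
\[
\binom{qz}{r}\Bigl(\frac{qz}{n}\Bigr)^r\le x^{kz/2},\qquad x=\frac{2ed^2z}{m}<\frac1{10}.
\]
There are at most $(em/z)^{2z}=(2e^2d^2/x)^{2z}$ pairs $(W,W')$. As $k\ge10\cdot2^d$, the union bound for this $z$ is at most $x^z$. The sum over $z$ tends to zero by dominated convergence.

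For (P2), fix the sets $W_t$ and the least admissible $p$, and fix a set $T$ of at least $pn/2$ columns. The column half-edges matched to $W_t$ form a uniform subset of fixed size, so their indicators are negatively associated \cite{jp}. In particular, increasing events on disjoint groups of them occur together with at most the product of their probabilities. A given column misses $W_t$ with probability at least $(1-p)^d-o(1)$, uniformly in the sets. Thus
\[
\Pr\Bigl(T\subseteq\bigcap_tN_t(W_t)\Bigr)\le\exp\Bigl(-K_0\,\frac{pn}2\,\bigl((1-p)^d-o(1)\bigr)\Bigr)\le e^{-2n}.
\]
Here we used $p(1-p)^d\ge0.45\cdot2^{-d}$, which holds at both endpoints of the range of $p$, and hence throughout by log-concavity. There are at most $2^{mK_0+n}\le4^n$ choices of the sets, and $4<e^2$.
\end{proof}

Assume (P1) and (P2). Fix any feasible plans $P_t$ and a mean-zero $f_0$ with $\|f_0\|=1$. Put
\[
g_t=R_tf_{t-1},\qquad f_t=C_t^\top g_t=M_tf_{t-1},\qquad\Lambda=1-\|f_{K_0}\|^2,
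\]
and set $u=\sqrt\beta/10$ and $w=u\epsilon/3$. We show that $\Lambda\ge\epsilon w^2/17$. This quantity is an absolute constant times $d^{-8}$, so $\sigma^*\le1-d^{-9}$ follows for large $d$. Suppose instead that $\Lambda<\epsilon w^2/17$.

\paragraph{A coupling.}
Choose a uniform column $j$. Given $j$, choose rows $i_t$ independently so that $(i_t,j)$ has law $P_t$. Put $Y_t=g_t(i_t)$ and $\Delta_t=Y_{t+1}-Y_t$. Then $\E[Y_t\mid i_{t+1}]=Y_{t+1}$, so $\E\Delta_t^2=\E Y_t^2-\E Y_{t+1}^2$. Consequently
\begin{equation}
\label{eq:energy}
\E Y_t=0,\qquad1-\Lambda\le\E Y_t^2\le1,\qquad\sum_{t<K_0}\E\Delta_t^2\le\Lambda.
\end{equation}
The Markov chain with the same laws of consecutive pairs $(i_t,i_{t+1})$ makes the values $g_t(i_t)$ a reverse martingale. Hence the laws of $Y_1$ and $Y_t$ also admit a coupling with mean squared difference at most $\Lambda$.

\paragraph{Functions of small support.}
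Let $h\ge0$ be $1$-Lipschitz, with $\Pr(h(Y_t)>0)\le\beta$ for all $t$. We claim that
\begin{equation}
\label{eq:small}
\E h(Y_t)^2\le32\,\E\Delta_t^2\qquad(t<K_0).
\end{equation}
For $x>0$, consider the events $h(Y_t)^2>x$ and $h(Y_{t+1})^2>x$. By (P1), the probability that both occur is at most half the larger of their probabilities. So the probability that exactly one occurs is at least a quarter of the sum of their probabilities. Integrate over $x$ and write $\Sigma=\E h(Y_t)^2+\E h(Y_{t+1})^2$. Then
\[
\Sigma/4\le\E|h(Y_t)^2-h(Y_{t+1})^2|\le(2\Sigma\,\E\Delta_t^2)^{1/2},
\]
which proves \eqref{eq:small}.

\paragraph{A nearly empty interval.}
By Chebyshev's inequality, \eqref{eq:small} applies to $h(y)=(|y|-\beta^{-1/2})_+$. So $\min\{|Y_1|,\beta^{-1/2}\}$ has $L^2$ norm at least $\sqrt{1-\Lambda}-\sqrt{32\Lambda}\ge0.9$, and $\E|Y_1|\ge8u$.

Let $y_0$ be a median of $Y_1$. Then $|y_0|\le\E|Y_1-y_0|\le\E|Y_1|\le1$. It follows that $\E|Y_1-y_0|\ge4u$ and $\E(Y_1-y_0)^2\le2$. Replacing $f_0$ by $-f_0$ if necessary, assume $\E(Y_1-y_0)_+\ge2u$. Cauchy--Schwarz gives
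\[
\Pr(Y_1>y_0+u)\ge u^2/2=10\epsilon.
\]
Divide $(y_0,y_0+u]$ into $1/\epsilon$ intervals of length $3w$. One of them, say $(y,y+3w]$, contains $Y_1$ with probability at most $\epsilon$. Put
\[
p_0=\Pr(Y_1>y+3w)\in[10\epsilon,1/2],\qquad I=(y+w,y+2w).
\]
Since $\Lambda/w^2\le\epsilon$, the coupling of the laws of $Y_1$ and $Y_t$ gives, for every $t$,
\[
\Pr(Y_t\in I)\le2\epsilon\le\beta,\qquad\Pr(Y_t>y+w)\le p_0+2\epsilon.
\]

\paragraph{Crossing the interval.}
By (P2), all the $Y_t$ exceed $y+w$ with probability at most $(p_0+2\epsilon)/2$. So with probability at least $p_0/2-\epsilon\ge4\epsilon$, the sequence starts above $I$ and later lies below it.

Let $h$ be the distance to the complement of $I$, and let $\psi$ be an antiderivative of $h$. Then $\psi$ rises by $w^2/4$ across $I$, and
\[
|\psi(Y_{t+1})-\psi(Y_t)|\le|\Delta_t|\,h(Y_t)+\tfrac12\Delta_t^2\le\tfrac12h(Y_t)^2+\Delta_t^2.
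\]
Sum over $t$ and take expectations. By \eqref{eq:energy} and \eqref{eq:small} we obtain $\epsilon w^2\le17\Lambda$, a contradiction.

The bounds for repeated schedules follow from submultiplicativity of $\sigma$ and from $\tau(A)\le\sqrt{n/2}\,\sigma(A)$ for doubly stochastic $A$. \qed

\subsection{Proof of Proposition~\ref{prop:blocks}}

By \cite[Theorem 4]{bdh}, for large $N$ there is a $q$-regular bipartite graph on $N+N$ vertices with second singular value at most $q/2$. Use its edges as columns. Its left and right vertices define two partitions of the columns into blocks of size $q$. Let $\mathsf E_1,\mathsf E_2$ be the corresponding block averages, so that $\|\mathsf E_2\mathsf E_1f\|\le\frac12\|f\|$ for mean-zero $f$. In mask $t$, join each block of partition $t$ completely to $d$ rows of its own.

Scale a feasible plan so that rows have mass $q$ and columns have mass $d$. Within one block, a set of $x$ rows and $y$ columns has crossing mass at least $|xq-yd|$. By coprimality this is at least $1$, unless the set is empty or the whole block.

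Let $g=Rf$, and let $\operatorname{osc}f$ be the difference between the largest and smallest values of $f$ on the block. Integrating over level sets gives $\sum P_{ij}|f_j-g_i|\ge\operatorname{osc}f$ on the block, whose total mass is $dq$. Applying Cauchy--Schwarz and averaging over blocks,
\[
\operatorname{avg}\,(\operatorname{osc}f)^2\le(dq)^2\bigl(\|f\|^2-\|Rf\|^2\bigr)\le(dq)^2\bigl(\|f\|^2-\|Mf\|^2\bigr).
\]

Now let $f$ have mean zero and norm one, and put $\Lambda=1-\|M_2M_1f\|^2$. On each block, the kernel and the block average both take values between the extreme values of their input. So each of
\[
\|f-\mathsf E_1f\|,\qquad\|f-M_1f\|,\qquad\|(I-\mathsf E_2)M_1f\|
\]
is at most $dq\sqrt\Lambda$. Therefore
\[
\tfrac12\le\|f-\mathsf E_2\mathsf E_1f\|\le\|(I-\mathsf E_2)f\|+\|f-\mathsf E_1f\|\le3dq\sqrt\Lambda,
\]
and $\Lambda\ge(6dq)^{-2}$. Repeating the pair $72d^2q^2$ times gives $\sigma^*\le e^{-1}$. \qed

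\begin{thebibliography}{99}\small
\bibitem{ap} D.~Achlioptas and Y.~Peres. The threshold for random $k$-SAT is $2^k\log2-O(k)$. \emph{J. Amer. Math. Soc.} 17, 2004.
\bibitem{bl} Y.~Bilu and N.~Linial. Lifts, discrepancy and nearly optimal spectral gap. \emph{Combinatorica} 26, 2006.
\bibitem{bdh} G.~Brito, I.~Dumitriu and K.~D. Harris. Spectral gap in random bipartite biregular graphs and applications. \emph{Combin. Probab. Comput.} 31, 2022. Numbering as in arXiv:1804.07808.
\bibitem{el} P.~Erd\H{o}s and L.~Lov\'asz. Problems and results on 3-chromatic hypergraphs and some related questions. In \emph{Infinite and Finite Sets}, 1975.
\bibitem{ferber} A.~Ferber, B.~Frederickson, D.~Mao, L.~Yepremyan and Y.~Zhu. Regular bipartite decompositions of pseudorandom graphs. arXiv:2410.12981, 2024.
\bibitem{forde} D.~B. Forde. Support topology and gradient mixing in Sinkhorn layers. arXiv:2609.07954, 2026.
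\bibitem{fm} A.~Frieze and M.~Molloy. Splitting an expander graph. \emph{J. Algorithms} 33, 1999.
\bibitem{hss} B.~Haeupler, B.~Saha and A.~Srinivasan. New constructive aspects of the Lov\'asz local lemma. \emph{J. ACM} 58, 2011. Numbering as in arXiv:1001.1231.
\bibitem{he} K.~He. Global Sinkhorn convergence and spectral stability of matrix scaling. arXiv:2611.08963, 2026.
\bibitem{jp} K.~Joag-Dev and F.~Proschan. Negative association of random variables with applications. \emph{Ann. Statist.} 11, 1983.
\bibitem{kw} V.~Klee and C.~Witzgall. Facets and vertices of transportation polytopes. In \emph{Mathematics of the Decision Sciences}, 1968.
\bibitem{knight} P.~A. Knight. The Sinkhorn--Knopp algorithm: convergence and applications. \emph{SIAM J. Matrix Anal. Appl.} 30, 2008.
\bibitem{kllot} T.~C. Kwok, L.~C. Lau, Y.~T. Lee, S.~Oveis Gharan and L.~Trevisan. Improved Cheeger's inequality: analysis of spectral partitioning algorithms through higher order spectral gap. \emph{STOC}, 2013.
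\bibitem{kls} R.~Kyng, K.~Luh and Z.~Song. Four deviations suffice for rank 1 matrices. \emph{Adv. Math.} 375, 2020. arXiv:1901.06731.
\bibitem{lapenna} M.~Lapenna, R.~Fioresi and B.~Gharesifard. Sinkhorn doubly stochastic attention rank decay analysis. arXiv:2604.07925, 2026.
\bibitem{mss} A.~W. Marcus, D.~A. Spielman and N.~Srivastava. Interlacing families II: mixed characteristic polynomials and the Kadison--Singer problem. \emph{Ann. of Math.} 182, 2015.
\bibitem{mcd} C.~McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics}, 1989.
\bibitem{sander} M.~E. Sander, P.~Ablin, M.~Blondel and G.~Peyr\'e. Sinkformers: transformers with doubly stochastic attention. \emph{AISTATS}, 2022.
\bibitem{sap} A.~A. Sapozhenko. On the number of connected subsets with given cardinality of the boundary in bipartite graphs. \emph{Metody Diskret. Analiz.} 45, 1987.
\end{thebibliography}

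\end{document}
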